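# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR AN INTERIOR-POINT RELAXATION METHOD FOR MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the local convergence theorem of DeMiguel, Friedlander, Nogales, and Scholtes for mathematical programs with equilibrium constraints (MPECs). The algorithm is unchanged, and so are the assumptions: Lipschitz second derivatives, and a strongly stationary point that satisfies linear independence, weak strict complementarity, and strong second-order sufficiency. The proof consists of one matrix identity, one kernel computation, and two independent one-step estimates. As in the original theorem, the method must start near the solution, with relaxation parameters that match the signs of the optimal multipliers. The initial perturbations must be small, but they no longer have to be bounded by a power of the initial error.

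**Key words.** mathematical programs with equilibrium constraints, interior-point methods, two-sided relaxation, active-set identification, superlinear convergence

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1. Introduction.

A mathematical program with equilibrium constraints contains pairs of nonnegative variables of which at most one may be positive. We study the problem

$$
\boxed{\begin{array}{lll}\text{(MPEC)}\qquad & \underset{x}{\text{minimize}} & f(x)\\ & \text{subject to} & c(x)=0,\quad \min(x_1,x_2)=0,\quad x_0\ge 0,\end{array}}
$$

with $x=(x_0,x_1,x_2)\in\mathbb R^p\times\mathbb R^n\times\mathbb R^n$ and $c(x)\in\mathbb R^m$. In smooth form, complementarity reads $x_1,x_2\ge0$ and $x_1\circ x_2\le0$, where $\circ$ is the componentwise product. No point satisfies all of these inequalities strictly, which is an obstacle for interior-point methods.

### 1.1. Other work on relaxation methods.

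Scholtes [11] relaxes the product constraint, and Raghunathan and Biegler [9] combine this relaxation with an interior-point iteration. DeMiguel, Friedlander, Nogales, and Scholtes [2, 3] also relax the bounds, and they let multiplier estimates decide which relaxations are driven to zero. A related device appears in the recent solver of Pozharskiy et al. [8]. Nurkanović [7] gives a recent local analysis of a different method, whose subproblems retain the complementarity constraints.

The main result of [2] is its Theorem 5.6: near a suitably regular strongly stationary point, and with suitable initial parameters, one Newton step per relaxed problem gives Q-superlinear convergence. We know of no proof of this theorem by other authors. Our comparisons and statement numbers refer to the working paper [2]; we have not compared the text of the journal version [3].

The proof in [2] first transfers stationarity, strict complementarity, linear independence, and second-order sufficiency to a relaxed problem, each by its own argument (Theorem 3.1). It then relies on standard theory for nonsingularity of the Newton matrix, and on a lemma of Yamashita and Yabe [12] for the steplength. Its identification result (Lemma 5.5) assumes that the preceding step was a contraction. Finally, five conditions on the iterate and the parameters are carried through an induction.

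We simplify this argument in two ways.

1. *One identity replaces the transfer theorem.* Weighted by their multipliers, the gradients of the active relaxed inequalities are exactly the nonzero rows of $\operatorname{diag}(z^*)$, where $z^*$ is the MPEC multiplier. Stationarity and nonsingularity follow directly (section 3). Neither the critical cone nor the second-order conditions of the relaxed problem are needed.
2. *The step and the update are analyzed independently.* The step estimate holds for arbitrary parameter values, and the update estimate holds however the current point was reached. The induction therefore carries no inequality between the parameters and the error (section 5). Such inequalities also disappear from the hypotheses, so Theorem 5.6 of [2] follows as a special case.

The proof uses only linear algebra and Taylor's theorem, but several of its ideas are known. The kernel computation follows the classical pattern of Fiacco and McCormick [6]. The treatment of the truncated Newton step, including the ratio identity (5.4), is standard in primal-dual analysis; see El-Bakry et al. [4] and [12]. Identification by a fractional power of the residual is the technique of Facchinei, Fischer, and Kanzow [5]. For ordinary nonlinear programs, Armand and Benoist [1] analyze barrier parameters that are not tied to the error. Our identity sharpens an observation used in [2] to check linear independence, namely that the gradient of an active product constraint is a multiple of a coordinate vector.

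### 1.2. Definitions.

The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, and $e_l$ is a coordinate vector. The component $[a_i]_j$ of a partitioned vector $a$ has index $(i,j)$, and $[a]_l$ is a generic component. The diagonal matrices formed from $x,s,v,z$ are $X,S,V,Z$. The Jacobian of $c$ is $A(x)$, and $\mathcal L(x,y)=f(x)-y^Tc(x)$. Two nonnegative vectors are *strictly complementary* if exactly one of them is positive at each index. Iteration counters are superscripts on vectors and subscripts on scalars.

## 2. Optimality conditions and assumptions.

The following stationarity concept is that of Scheel and Scholtes [10].

**Definition 2.1.** *A triple $(x^*,y^*,z^*)$ is* strongly stationary *if $x^*$ is feasible for (MPEC),*

$$\nabla_x\mathcal L(x^*,y^*)=z^*,\qquad x^*\circ z^*=0,\qquad z_0^*\ge0,$$

*and $[z_1^*]_j,[z_2^*]_j\ge0$ whenever $[x_1^*]_j=[x_2^*]_j=0$.*

We fix such a triple. The definition gives

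$$[z_1^*]_j<0\quad\Longrightarrow\quad [x_1^*]_j=0<[x_2^*]_j\quad\text{and}\quad[z_2^*]_j=0, \tag{2.1}$$

and likewise with blocks 1 and 2 exchanged. Three assumptions are in force throughout.

**Assumption 2.2.** *The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$.*

**Assumption 2.3** (MPEC-LICQ). *The rows of $A(x^*)$, together with the vectors $e_l^T$ for which $[x^*]_l=0$, are linearly independent.*

**Assumption 2.4** (MPEC-WSCS and MPEC-SSOSC). *The vectors $x_0^*$ and $z_0^*$ are strictly complementary, and*

$$u^T\nabla^2_{xx}\mathcal L(x^*,y^*)u>0\quad\text{for all }u\ne0\text{ with }A(x^*)u=0\text{ and }Z^*u=0. \tag{2.2}$$

These are Assumptions 5.1–5.3 of [2], with smoothness required only locally. The cone in [2, Definition 2.7] also imposes $[u_0]_j\ge0$ where $[x_0^*]_j=0$. At those indices $[z_0^*]_j>0$, so that cone equals the subspace in (2.2). No strict complementarity is assumed between $x_i^*$ and $z_i^*$ for $i=1,2$.

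## 3. The relaxation scheme.

### 3.1. Relaxed problems.

Let $q(x)=(x_0,x_1,x_2,-x_1\circ x_2)$, and let $B(x)$ be its Jacobian. For a vector $\delta=(0,\delta_1,\delta_2,\delta_c)\ge0$, the relaxed problem of [2] is

$$
\boxed{\begin{array}{lll}(\text{MPEC-}\delta)\qquad & \underset{x,s}{\text{minimize}} & f(x)\\ & \text{subject to} & c(x)=0,\quad q(x)-s+\delta=0,\quad s\ge0.\end{array}}
$$

Its multipliers are $y$ and $v=(v_0,v_1,v_2,v_c)$. With $w=(x,s,y,v)$ and barrier parameter $\mu$, the primal-dual residual and its Jacobian are

$$
r(w;\mu,\delta)=\begin{bmatrix}\nabla_x\mathcal L(x,y)-B(x)^Tv\\ Sv-\mu e\\ c(x)\\ q(x)-s+\delta\end{bmatrix},\qquad
K(w)=\begin{bmatrix}H&0&-A^T&-B^T\\0&V&0&S\\A&0&0&0\\B&-I&0&0\end{bmatrix}.
$$

Here $H$ is the symmetric matrix with

$$u^THu=u^T\nabla^2_{xx}\mathcal L(x,y)u+2v_c^T(u_1\circ u_2). \tag{3.1}$$

A multiplier estimate $z$ and a threshold $t\ge0$ select the components of $\delta$ that are to be reduced:

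$$
\mathcal D(z,t)=\{(i,j)\mid i\in\{1,2\},\ [z_i]_j>t\}\ \cup\ \{(c,j)\mid [z_1]_j<-t\ \text{ or }\ [z_2]_j<-t\}.
$$

Put $\mathcal D^*=\mathcal D(z^*,0)$. We call $\delta^*=(0,\delta_1^*,\delta_2^*,\delta_c^*)$ *admissible* if its last three blocks vanish on $\mathcal D^*$ and are positive elsewhere. This is condition (3.9) of [2].

Fix an admissible $\delta^*$. As in [2, (3.11)], define $w^*=(x^*,s^*,y^*,v^*)$ by

$$
\begin{gathered}
s^*=q(x^*)+\delta^*,\qquad (v_0^*,v_1^*,v_2^*)=\max(z^*,0),\\[2pt]
[v_c^*]_j=\begin{cases}-[z_1^*]_j/[x_2^*]_j&\text{if }[z_1^*]_j<0,\\ -[z_2^*]_j/[x_1^*]_j&\text{if }[z_2^*]_j<0,\\ 0&\text{otherwise.}\end{cases}
\end{gathered}\tag{3.2}
$$

By (2.1), the cases are exclusive and the denominators are positive.

### 3.2. Nonsingularity of the Newton matrix.

**Lemma 3.1.** *The vectors $s^*$ and $v^*$ are strictly complementary. The rows of $V^*B(x^*)$ at which $v^*$ is positive are, up to order, the nonzero rows of $Z^*$.*

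*Proof.* In block 0 we have $(s_0^*,v_0^*)=(x_0^*,z_0^*)$. These vectors are strictly complementary by Assumption 2.4, and the corresponding rows of the two matrices coincide.

Now fix a pair $j$, and omit $j$ and the asterisks. The rows belonging to this pair vanish outside columns $(1,j)$ and $(2,j)$. In those columns they are

$$
\begin{bmatrix}v_1&0\\0&v_2\\-v_cx_2&-v_cx_1\end{bmatrix}\ \text{ for }VB,\qquad\begin{bmatrix}z_1&0\\0&z_2\end{bmatrix}\ \text{ for }Z.
$$

If $z_1,z_2\ge0$, then $(v_1,v_2,v_c)=(z_1,z_2,0)$, so the rows match. Also $s_c=\delta_c>0$, while $s_i=x_i+\delta_i$ is zero if $z_i>0$ and positive if $z_i=0$.

Otherwise, by symmetry, let $z_1<0$. Then (2.1) gives $x_1=z_2=0<x_2$. Hence $(v_1,v_2,v_c)=(0,0,-z_1/x_2)$ and $(s_1,s_2,s_c)=(\delta_1,x_2+\delta_2,0)$ with $\delta_1,\delta_2>0$. These triples are strictly complementary, and the third row is $(z_1,0)$. □

**Proposition 3.2.** *We have $B(x^*)^Tv^*=z^*$ and $r(w^*;0,\delta^*)=0$, and $K(w^*)$ is nonsingular.*

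*Proof.* All matrices are evaluated at $w^*$. Summing the rows in Lemma 3.1 gives $B^Tv^*=z^*$, so the first block of the residual vanishes. The other blocks vanish by complementarity, feasibility, and (3.2).

Let $(u,\Delta s,\Delta y,\Delta v)$ lie in the kernel of $K$, so that

$$Hu=A^T\Delta y+B^T\Delta v,\qquad V^*\Delta s+S^*\Delta v=0,\qquad Au=0,\qquad Bu=\Delta s.$$

By strict complementarity, the second equation gives $V^*\Delta s=S^*\Delta v=0$ and $\Delta s^T\Delta v=0$. Thus $V^*Bu=0$, which by Lemma 3.1 means $Z^*u=0$.

If $[v_c^*]_j>0$, then $[z_1^*]_j$ or $[z_2^*]_j$ is nonzero, so $[u_1]_j[u_2]_j=0$. The last term of (3.1) therefore vanishes, and

$$u^T\nabla^2_{xx}\mathcal L(x^*,y^*)u=u^THu=(Au)^T\Delta y+\Delta s^T\Delta v=0.$$

Now (2.2) gives $u=0$. Hence $\Delta s=0$ and $A^T\Delta y+B^T\Delta v=0$.

Since $S^*\Delta v=0$, the last equation involves only rows of $B$ at which $v^*$ is positive. By Lemma 3.1, these are nonzero multiples of distinct vectors $e_l^T$ with $[z^*]_l\ne0$, and hence with $[x^*]_l=0$. Assumption 2.3 gives $\Delta y=0$ and $\Delta v=0$. □

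## 4. The algorithm.

We restate Algorithm 1 of [2]. It maintains a relaxation vector $\delta^k$ for computing the step and a second vector $\hat\delta^k$, written $\delta_k^*$ in [2], for measuring the residual. We omit the stopping test, which only truncates the sequence.

> **Algorithm 1.** Fix $\kappa,\tau,\bar\gamma\in(0,1)$. Choose $w^0$ with $s^0,v^0>0$, relaxation vectors $\delta^0,\hat\delta^0$ with $\delta_1^0,\delta_2^0,\delta_c^0>0$, and scalars $\mu_0>0$ and $\gamma_0\in[\bar\gamma,1)$. For $k=0,1,\dots$:
>
> 1. Solve $K(w^k)\Delta w=-r(w^k;\mu_k,\delta^k)$.
> 2. Set $w^{k+1}=w^k+\alpha_k\Delta w$, where $\alpha_k$ is the largest $\alpha\in(0,1]$ such that $\alpha\Delta s\ge-\gamma_ks^k$ and $\alpha\Delta v\ge-\gamma_kv^k$.
> 3. Set $z^{k+1}=B(x^{k+1})^Tv^{k+1}$ and $\rho=\|r(w^{k+1};0,\hat\delta^k)\|$.
> 4. For $l\in\mathcal D(z^{k+1},\rho^{1-\tau})$, set $[\delta^{k+1}]_l=\min(\kappa[\delta^k]_l,\rho^{1+\tau})$ and $[\hat\delta^{k+1}]_l=0$. For all other $l$, set $[\delta^{k+1}]_l=[\hat\delta^{k+1}]_l=[\delta^k]_l$.
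> 5. Set $\mu_{k+1}=\min(\kappa\mu_k,\rho^{1+\tau})$ and $\gamma_{k+1}=\max(\bar\gamma,1-\mu_{k+1})$.

Because $\gamma_k<1$, step 2 keeps $s$ and $v$ positive. Hence $\rho>0$, so $\mu,\delta_1,\delta_2,\delta_c$ stay positive and $\gamma_{k+1}<1$. The algorithm is therefore well defined as long as $K(w^k)$ exists and is nonsingular. Positivity also shows that $w^k\ne w^*$.

## 5. Local convergence analysis.

Write

$$F(w)=r(w;0,\delta^*),\qquad d_k=\|w^k-w^*\|,\qquad \theta_k=\mu_k+\|\delta^k-\delta^*\|.$$

Let $\mathcal U$ be a ball about $w^*$ of radius at most one, which we shrink finitely many times. The ball and the constants in $O(\cdot)$ depend only on the problem, $w^*$, $\delta^*$, and $\tau$. In particular, they do not depend on $k$ or on the starting values.

The Jacobian $K$ of $F$ is Lipschitz near $w^*$. By Proposition 3.2 and Taylor's theorem, for $w\in\mathcal U$,

$$K(w)^{-1}=O(1),\qquad K(w)^{-1}F(w)=w-w^*+O(\|w-w^*\|^2). \tag{5.1}$$

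For small $\mathcal U$, the remainder has norm at most $\frac12\|w-w^*\|$. Since $K$ and $K^{-1}$ are bounded,

$$\|F(w)\|=O(\|w-w^*\|),\qquad\|w-w^*\|=O(\|F(w)\|). \tag{5.2}$$

The first lemma concerns steps 1 and 2. It places no restriction on the size of $\theta_k$.

**Lemma 5.1.** *If $\mathcal U$ is small enough and $w^k\in\mathcal U$, then*

$$d_{k+1}\le(1-\gamma_k)d_k+O(d_k^2+\theta_k).$$

*Proof.* Since $r(w^k;\mu_k,\delta^k)=F(w^k)+O(\theta_k)$, (5.1) gives

$$w^k+\Delta w-w^*=O(d_k^2+\theta_k),\qquad\text{and so}\qquad\Delta w=O(d_k+\theta_k). \tag{5.3}$$

Dividing the second block of the Newton system by $s^k\circ v^k$ gives, for each $l$,

$$\frac{[\Delta s]_l}{[s^k]_l}+\frac{[\Delta v]_l}{[v^k]_l}=\frac{\mu_k}{[s^k]_l[v^k]_l}-1\ge-1. \tag{5.4}$$

By Lemma 3.1, one of the two denominators on the left is bounded away from zero on $\mathcal U$. The corresponding ratio has absolute value at most $t=C\|\Delta w\|$, for a constant $C$ independent of $l$ and $k$. By (5.4), both ratios are then at least $-1-t$.

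Thus $\alpha=\gamma_k/(1+t)$ satisfies the inequalities in step 2, and $1-\alpha_k\le1-\gamma_k+t$. Finally,

$$w^{k+1}-w^*=(1-\alpha_k)(w^k-w^*)+\alpha_k(w^k+\Delta w-w^*).$$

Take norms and use (5.3), noting that $td_k=O(d_k^2+\theta_k)$ because $d_k\le1$. □

### 5.1. Active-set identification.

Call iteration $k$ *consistent* if

$$\hat\delta^k=\delta^*\qquad\text{and}\qquad[\delta^k]_l=[\delta^*]_l\quad\text{for all }l\notin\mathcal D^*.$$

The second requirement is condition (5.13) of [2]. The next lemma concerns steps 3–5.

**Lemma 5.2.** *If $\mathcal U$ is small enough, iteration $k$ is consistent, and $w^{k+1}\in\mathcal U$, then iteration $k+1$ is consistent and*

$$1-\gamma_{k+1}\le\theta_{k+1}=O(d_{k+1}^{1+\tau}).$$

*Proof.* Consistency gives $\rho=\|F(w^{k+1})\|$, so $\rho=O(d_{k+1})$ and $d_{k+1}=O(\rho)$ by (5.2). The map $w\mapsto B(x)^Tv$ is polynomial and equals $z^*$ at $w^*$, so $z^{k+1}-z^*=O(\rho)$. Since $0<\tau<1$, for small $\mathcal U$ we obtain

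$$\|z^{k+1}-z^*\|\le\rho^{1-\tau}<\tfrac12\min\{|[z^*]_l|\ :\ [z^*]_l\ne0\},$$

where an empty minimum is $+\infty$. It follows that $[z^{k+1}]_l>\rho^{1-\tau}$ exactly when $[z^*]_l>0$, and that $[z^{k+1}]_l<-\rho^{1-\tau}$ exactly when $[z^*]_l<0$.

The set used in step 4 is therefore $\mathcal D^*$, and so iteration $k+1$ is consistent. By steps 4 and 5, $\mu_{k+1}$ and every component of $\delta^{k+1}-\delta^*$ lie in $[0,\rho^{1+\tau}]$, and $1-\gamma_{k+1}\le\mu_{k+1}$. □

### 5.2. Superlinear convergence.

**Theorem 5.3.** *Let $(x^*,y^*,z^*)$ be strongly stationary and satisfy Assumptions 2.2–2.4. Let $\delta^*$ be admissible, and define $w^*$ by (3.2). There are $\epsilon,\sigma>0$ with the following property. If iteration 0 of Algorithm 1 is consistent and*

$$\|w^0-w^*\|+\mu_0+\|\delta^0-\delta^*\|<\epsilon,$$

*then all iterates are well defined, $\hat\delta^k=\delta^*$ for all $k$, $w^k\to w^*$, and*

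$$\|w^{k+1}-w^*\|\le\sigma\|w^k-w^*\|^{1+\tau}\qquad\text{for all }k\ge1.$$

*Proof.* Suppose that iteration $k-1$ is consistent and $w^k\in\mathcal U$. Then iteration $k$ is consistent by Lemma 5.2, and $w^{k+1}$ is defined by (5.1). The two lemmas give

$$d_{k+1}\le\theta_kd_k+O(d_k^2+\theta_k)\le\sigma d_k^{1+\tau}$$

for a constant $\sigma$. Shrink $\mathcal U$ so that its radius $R$ satisfies $\sigma R^\tau\le\frac12$. Then $d_{k+1}\le\frac12d_k$, and the supposition holds with $k+1$ in place of $k$.

It remains to start the induction at $k=1$. For small $\epsilon$ we have $w^0\in\mathcal U$, and Lemma 5.1 gives $d_1=O(d_0+\theta_0)=O(\epsilon)$. Hence $w^1\in\mathcal U$ if $\epsilon$ is small enough. □

The original theorem asserts the following conclusion for some $\beta>0$. It holds for every $\beta>0$.

**Corollary 5.4** (Theorem 5.6 of [2]). *Let $(x^*,y^*,z^*)$, $\delta^*$, and $w^*$ be as in Theorem 5.3, and let $\beta>0$. There is an $\epsilon'>0$ with the following property. If iteration 0 is consistent, $\|w^0-w^*\|<\epsilon'$, and*

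$$\max\bigl(\|\delta^0-\delta^*\|,\ \mu_0,\ 1-\gamma_0\bigr)<\beta\|w^0-w^*\|^{1+\tau},$$

*then the point that (3.2) associates with $\hat\delta^k$ equals $w^*$ for every $k$, and $w^k\to w^*$ Q-superlinearly.*

*Proof.* Take $\epsilon'=\min(1,\epsilon/(1+2\beta))$. Then $d_0+\theta_0<(1+2\beta)d_0<\epsilon$. Theorem 5.3 gives $\hat\delta^k=\delta^*$ for all $k$, $d_k\to0$, and $d_{k+1}/d_k\le\sigma d_k^\tau\to0$. □

## 6. Conclusions.

Under the assumptions of [2], the regularity needed for local convergence comes from a single fact: $V^*B(x^*)$ and $Z^*$ have the same nonzero rows, one for each active relaxed inequality. After that, the step bounds the new error in terms of the old error and the parameters, and the update bounds the new parameters in terms of the new error. These two estimates prove the original theorem in full. They also show that, for a consistent start near $w^*$, its hypothesis on $1-\gamma_0$ can be dropped, and its hypotheses on $\mu_0$ and $\delta^0-\delta^*$ can be weakened to smallness.
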